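# REDUNDANT VARIABLES AND THE CONSISTENCY OF FULLY DEVELOPED FORESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fully developed tree predicts with the output of a single training sample, noise included. A forest of such trees can be consistent only if the correlation between its trees vanishes. We determine exactly when this happens for totally randomized trees whose cuts are drawn uniformly among ranks, with inputs on a manifold of any dimension $d$.

The answer is combinatorial. The forest is consistent if and only if some group of variables that spans $r$ dimensions, with $0<r<d$, is selected for splitting with probability at least $r/d$. Otherwise it behaves as a nearest neighbor rule with a bounded number of neighbors. In particular, the usual forest is inconsistent on a manifold in general position of positive codimension. One redundant variable can destroy consistency, and one variable of pure noise always restores it.

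We also prove that Extremely Randomized Trees, with any fixed number of candidate splits, are inconsistent when enough variables are redundant.

# 1 INTRODUCTION

The trees of a random forest are commonly developed until their leaves are pure. Each tree then reproduces the noise of the learning set, and the ensemble has to remove it. Louppe [2014, Theorem 4.3] writes the variance of an infinite forest as the variance of one tree times the correlation $\rho$ between two trees. For fully developed trees the first factor does not vanish, so everything depends on the second.

The same thesis points out, in its Section 7.1, that real input variables are largely redundant and that redundancy changes the structure of randomized trees. As far as we know, existing consistency results for fully developed forests without subsampling exclude this situation, since they assume a density in $\mathbb R^p$. The goal of this work is to show that redundancy decides whether $\rho$ tends to zero.

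The mechanism is visible in the plane. With two variables $X_1,X_2$, the logarithm of the aspect ratio of a cell is a centered random walk. Two trees end in cells of very different shapes and select different neighbors. Now append $X_1+X_2$. A thin cell is made thinner by one variable and shorter by the other two, so it is pulled back towards a round shape. All trees then select among the same few neighbors.

## 1.1 PREVIOUS WORK

**Lin and Jeon [2006]; Biau and Devroye [2010].** Forests are related to layered nearest neighbors. For non-adaptive trees with bounded leaves, the variance decreases at best logarithmically.

**Biau et al. [2008].** Cuts drawn uniformly among ranks are shown to give consistent forests when leaves grow. Fully developed forests are shown to fail on data supported by a line, an instance of the case $d=1$ below.

**Wyner et al. [2017]; Arnould et al. [2023].** The former argue that averaging makes interpolation harmless. The latter prove it for median forests on full-dimensional data in dimension at least two. This is the closest positive result. Its mechanism, the binomial spread of the numbers of cuts, is also that of our Lemma 3.4.

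**Tang et al. [2018].** Deep forests without subsampling are inconsistent if their trees preserve nearest neighbors, as random projection trees do. This is the closest negative result, and our proofs of inconsistency end with the same argument. A recent preprint [arXiv:2612.06569] gives further inconsistency results for deep regression, classification and causal forests.

**Dasgupta and Freund [2008]; Vempala [2012].** Randomly oriented trees reduce diameters at a rate governed by the intrinsic dimension. We need a sharper property, namely that a cell of mass $\delta$ has diameter of order $\delta^{1/d}$.

Two ingredients come from other fields. The inequality in our criterion also governs the existence of Tyler's scatter estimator [Kent and Tyler, 1988]. Our measure of elongation adapts the canonical polygon of a lattice [Grayson, 1984], with the weights $r(d-r)$ used by Eskin et al. [1998].

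## 1.2 OUTLINE AND CONTRIBUTIONS

Chapter 2 states the necessary and sufficient condition, which is our main contribution. Chapter 3 reduces the problem to trees grown on the population, Chapter 4 studies the geometry of their cells, and Chapter 5 completes the proof. Chapter 6 treats Extremely Randomized Trees and Chapter 7 gives examples.

# 2 BACKGROUND

> **Outline.** We define the forest in Section 2.1, describe redundancy in Section 2.2 and state the main theorem in Section 2.3.

## 2.1 TREES AND FORESTS

Let the learning samples $(X^i,Y^i)$, $i\le N$, and the test pair $(X,Y)$ be i.i.d., where $X$ has law $\mu$ on $\mathbb R^p$. Subscripts denote coordinates. We write $V=\{1,\dots,p\}$ and $\varphi_B(x)=\mathbb E\{Y\mid X=x\}$. Fix selection probabilities $\pi_1,\dots,\pi_p>0$, the usual choice being $\pi_j=1/p$.

**Definition 2.1.** *A fully developed* rank-randomized tree *splits every node with $m\ge2$ samples as follows. It draws a variable $j$ from $\pi$, sorts the samples along $j$, draws one of the $m-1$ gaps uniformly and cuts at its midpoint.*

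This is the totally randomized tree in which all partition sizes are equiprobable, as in the average case of Louppe [2014, Section 5.1].

Let $I$ be the index of the sample in the leaf reached by $X$, and let $\omega_i=P(I=i\mid X,X^1,\dots,X^N)$. The infinite forest predicts $\psi_N(X)=\sum_i\omega_iY^i$. If $I'$ comes from a second tree grown independently on the same data, we set
$$\rho_N=P(I=I')=\mathbb E\sum_i\omega_i^2 .$$
When the outputs are pure noise, this is the correlation between two trees.

## 2.2 REDUNDANT VARIABLES

Let $\mathcal M$ be the support of $\mu$.

**Definition 2.2.** *The law $\mu$ is* regular*, with dimension $d$ and rank function $r$, if $r(\{j\})=1$ for all $j$ and $\mu$-almost every point has a neighborhood in which:*

- *$\mathcal M$ is a $C^1$ submanifold of dimension $d$;*
- *$\mu$ has a continuous positive density with respect to volume on $\mathcal M$;*
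- *at every point of $\mathcal M$ and for every $S\subseteq V$, the differentials $dx_j$, $j\in S$, have rank $r(S)$ on the tangent space.*

*Points with such a neighborhood are called regular.*

Thus $r(S)$ is the number of degrees of freedom carried by the variables in $S$. On a connected real-analytic manifold, the ranks are automatically constant outside a closed null set. A regular law has atomless marginals.

**Definition 2.3.** *The pair $(\mu,\pi)$ is* rigid *if*
$$\pi(S)<\frac{r(S)}d\qquad\text{for every }S\subseteq V\text{ with }0<r(S)<d. \tag{2.1}$$
*Otherwise it is* flexible*.*

A *flat* is a set $F\subseteq V$ whose rank increases when any other variable is added. It is *proper* if $0<r(F)<d$. A *basis* of $F$ is a set $B\subseteq F$ with $|B|=r(B)=r(F)$. It is enough to test (2.1) on proper flats.

## 2.3 MAIN RESULT

**Theorem 2.1.** *Let $\mu$ be regular, let $\varphi_B$ be bounded and measurable, and let the conditional variance of $Y$ lie between two positive constants.*

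*(a) If $(\mu,\pi)$ is flexible, then $\rho_N\to0$ and $\mathbb E\{(\psi_N(X)-\varphi_B(X))^2\}\to0$.*

*(b) If $(\mu,\pi)$ is rigid, then both quantities have a positive lower limit. Moreover, for every $\varepsilon>0$ there is $k$ such that, for all large $N$, $X^I$ is among the $k$ nearest neighbors of $X$ with probability at least $1-\varepsilon$.*

*If $Y\in\{0,1\}$ and $P(\varphi_B(X)\ne\frac12)>0$, the majority vote is Bayes consistent in case (a) and is not in case (b).*

Below, $c$ and $C$ denote positive constants that may change from line to line.

# 3 TREES IN ASYMPTOTIC CONDITIONS

> **Outline.** Section 3.1 introduces population trees. Section 3.2 couples them with actual trees, down to nodes of bounded size. Section 3.3 treats variables that form two independent groups.

## 3.1 POPULATION TREES

Let $\lambda$ have atomless marginals, let $X\sim\lambda$ and let $Q_0=\mathbb R^p$. Given the open box $Q_k$, draw $j_k\sim\pi$ and a *pivot* $Z^k\sim\lambda(\cdot\mid Q_k)$. Cut $Q_k$ along $j_k$ at the pivot, and let $Q_{k+1}$ be the open side containing $X$. This is a branch of a relaxed $k$-d tree [Duch et al., 1998].

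Let $\mathcal F_k$ be generated by the variables, pivots and sides before step $k$, and let $\xi_k=\lambda(Q_{k+1})/\lambda(Q_k)$. Given $\mathcal F_k$, the points $X$ and $Z^k$ are independent with law $\lambda(\cdot\mid Q_k)$. Therefore the triples $(j_k,\text{side},\xi_k)$ are i.i.d. with independent entries, the side is uniform, and $\xi_k$ has density $2u$ on $(0,1)$. In particular, the numbers $-\log\lambda(Q_k)$, $k\ge1$, form a Poisson process of rate 2.

Let $\tau(\delta)$ be the first $k$ with $\lambda(Q_k)\le\delta$, and put $Q(\delta)=Q_{\tau(\delta)}$. For two trees that are independent given $X$, define the *overlap*
$$A(\lambda,\delta)=\delta^{-1}\,\mathbb E\,\lambda\big(Q(\delta)\cap Q'(\delta)\big)\le1 .$$
If $\tilde X$ is an independent copy of $X$, then $\delta A=\mathbb E\{P(\tilde X\in Q(\delta)\mid X,\tilde X)^2\}$. By Jensen's inequality, *the overlap can only increase if the two trees are made to share part of their randomness*.

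**Lemma 3.1.** *Almost surely, $\operatorname{diam}Q_k\to0$.*

*Proof.* Fix $j$ and a rational $s$, and let $\theta_k=P(X_j<s\mid\mathcal F_k)$. This martingale has a positive limit almost surely on $\{X_j<s\}$. The event $\{j_k=j,\ X_j<Z^k_j<s\}$ has conditional probability $\pi_j\theta_k^2/2$. By the conditional Borel–Cantelli lemma, it occurs for some $k$ almost surely on $\{X_j<s\}$. The upper end of the $j$-th side of $Q_k$ therefore tends to $X_j$. The lower end is symmetric. □

## 3.2 BACK TO FINITE SAMPLES

Fix $n>1$ and let $\delta=n/N$. In the *planted model*, we draw $X$ and two population trees for $\mu$, stopped at $\tau=\tau(\delta)$ and $\tau'=\tau'(\delta)$. Their $\tau+\tau'$ pivots are placed at uniformly random distinct positions of the learning set. The other positions receive independent *free points* of law $\mu$. Since $\tau+\tau'=O_P(\log N)$, we may ignore the event $\tau+\tau'>N/2$.

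**Lemma 3.2.** *The planted model can be coupled with two independent rank-randomized trees so that the following holds outside an event of probability $Cn^{-1/2}+o(1)$. The test point and the inputs are the same in both models, and $X^I$ and $X^{I'}$ lie in the closures of $Q(\delta)$ and $Q'(\delta)$.*

*Proof.* Follow $X$ down an actual tree. When $X$ is not in the selected gap, call pivot the endpoint of the gap on the side of $X$. Variables and pivots define boxes $Q_k$ as above. The node reached after $k$ steps consists of the $\hat N_k$ inputs in the closure of $Q_k$.

Record the variables and the indices of the pivots until $\mu(Q_k)\le\delta$. The record is void if, before that, $X$ falls in a selected gap, a pivot is repeated or a leaf is reached. Given $X$ and the inputs, a record has probability $\prod_k\pi_{j_k}/(\hat N_k-1)$, provided each node contains an input beyond its pivot.

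In the planted model, the density of the same two records with respect to $\mu^{\otimes(N+1)}$ is the product of the factors $\pi_{j_k}/\mu(Q_k)$ over both trees, divided by $N(N-1)\cdots(N-\tau-\tau'+1)$. With $N_k=N\mu(Q_k)$, the likelihood ratio is thus
$$\Lambda=\prod_{i<\tau+\tau'}\Big(1-\frac iN\Big)\prod_{k<\tau}\frac{N_k}{\hat N_k-1}\prod_{l<\tau'}\frac{N'_l}{\hat N'_l-1}$$
when the proviso holds, and zero otherwise. The total variation distance is the planted expectation of $(1-\Lambda)_+$, which we now bound.

The Poisson description of the masses gives, for $\Sigma=\sum_{k<\tau}N_k^{-1/2}$,
$$\mathbb E\,\Sigma^2\le\frac Cn,\qquad \mathbb E\sum_{k<\tau}\frac{2p+\tau-k}{N_k}\le\frac Cn .$$
The part discarded at step $k$ contains no free point with probability at most $\exp(-N_k(1-\xi_k)/2)$. Given $\mathcal F_k$, this has mean at most $4/N_k$. So the proviso fails with probability at most $C/n$.

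The first product in $\Lambda$ tends to one in probability. The second is at least $1-\sum_{k<\tau}(\hat N_k-N_k)_+/N_k$. Three kinds of points contribute to $\hat N_k$.

- The number of free points exceeds $N_k$ by at most $\sqrt{N_k}$ on average. They contribute at most $\mathbb E\Sigma$ to the expected sum.
- At most $2p+\tau-k$ pivots of the first tree lie in the closure of $Q_k$. They contribute at most $C/n$.
- The $l$-th pivot of the second tree falls in $Q_k$ with conditional probability at most $\min(1,N_k/N'_l)\le(N_k/N'_l)^{1/2}$. These pivots contribute at most $\mathbb E\,\Sigma\Sigma'\le C/n$.

The third product is symmetric. □

**Proposition 3.3.** *As $N\to\infty$:*

*(i) For each $\varepsilon>0$ there are $n$ and $R$ such that, in the coupling, $X^I\in Q(Rn/N)$ with probability at least $1-\varepsilon$ for large $N$.*

*(ii) $\varphi_B(X^I)-\varphi_B(X)\to0$ in probability.*

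*(iii) If $A(\mu,\delta)\to0$ as $\delta\to0$, then $\rho_N\to0$.*

*Proof.* Let $Q_+=Q(R\delta)$. Call *late* the $\nu$ pivots with $\tau(R\delta)\le k<\tau(\delta)$. The number of late steps with a given variable $j$ and a given side is Poisson with mean $\pi_j\log R$. So, outside probability $2\sum_jR^{-\pi_j}$, all $2p$ faces of $Q_+$ are moved by late steps. The closure of $Q(\delta)$ then lies in $Q_+$ and contains no earlier pivot of that tree. This proves (i). Denote by $\varepsilon(n,R)$ the limiting failure probability for both trees, including that of the coupling. It tends to zero as $n,R\to\infty$.

For (ii), use the coupling with a single tree. For a Borel set $E$, the expected number of free points in $E\cap Q(\delta)$ plus late pivots in $E$ is at most
$$\delta^{-1}\,\mathbb E\{(n+\nu)\,\mu(E\cap Q_+)\}. \tag{3.1}$$
We have $\mu(E\cap Q_+)\le R\delta\,\mu(E\mid Q_+)$, $\mathbb E\mu(E\mid Q_+)=\mu(E)$ and $\mathbb E\{\nu\mid\mathcal F_{\tau(R\delta)}\}\le1+2\log R$. Hence
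$$\limsup_N P(X^I\in E)\le\varepsilon(n,R)+C_{n,R}\,\mu(E).$$
By (i) and Lemma 3.1, $X^I-X\to0$ in probability. By Lusin's theorem, $\varphi_B$ equals a continuous function outside a set $E$ of arbitrarily small measure. This gives (ii).

For (iii), suppose $I=I'$. Outside the failure event, the common sample is a free point of both final boxes, or a late pivot of one tree lying in the final box of the other. As the trees are independent given $X$, (3.1) applies with $E=Q'_+$. The variable $\mu(Q_+\cap Q'_+)/\delta$ is bounded by $R$ and has mean $R\,A(\mu,R\delta)\to0$, while $\nu$ is Poisson with mean $2\log R$. By the Cauchy–Schwarz inequality, (3.1) tends to zero. Thus $\limsup\rho_N\le\varepsilon(n,R)$. □

## 3.3 INDEPENDENT GROUPS OF VARIABLES

**Lemma 3.4.** *There is a nondecreasing function $\bar A$, depending only on $\pi$ and tending to zero at zero, with the following property. If $\lambda$ has atomless marginals and makes $X_F$ and $X_{V\setminus F}$ independent for some $\emptyset\ne F\ne V$, then $A(\lambda,\delta)\le\bar A(\delta)$.*

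*Proof.* Let $\alpha=\pi(F)$. The tree can be built by interleaving a population tree for $X_F$ and one for $X_{V\setminus F}$, according to i.i.d. Bernoulli($\alpha$) variables. The negative log-masses of these two components are independent Poisson processes $(\Gamma_a)$ and $(\tilde\Gamma_b)$ of rate 2.

Let the two trees share both components and differ only in the interleaving. This can only increase the overlap. They stop at the first pairs $(a,b)$ and $(a',b')$ on their paths at which $\Gamma+\tilde\Gamma$ reaches $L=\log(1/\delta)$. Their boxes intersect in mass
$$\exp\big(-\Gamma_{\max(a,a')}-\tilde\Gamma_{\max(b,b')}\big)\le\delta\exp(-|\Gamma_a-\Gamma_{a'}|).$$
The law of $\Gamma_a-\Gamma_{a'}$ depends only on $\alpha$ and $L$. It remains to show that its absolute value tends to infinity in probability.

By the law of large numbers, $a/L$ and $a'/L$ tend to $2\alpha$, while $b/L$ and $b'/L$ tend to $2(1-\alpha)$. Kolmogorov's maximal inequality then gives
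$$\Gamma_a-\Gamma_{a'}=\tfrac12(a-a')+o_P(\sqrt L),\qquad \tilde\Gamma_b-\tilde\Gamma_{b'}=\tfrac12(b-b')+o_P(\sqrt L).$$
The overshoots above $L$ are $O_P(1)$, so $(a+b)-(a'+b')=o_P(\sqrt L)$. Up to $o_P(\sqrt L)$, the numbers $a-\alpha(a+b)$ and $a'-\alpha(a'+b')$ are the centered sums of the first $\lfloor2L\rfloor$ terms of two independent Bernoulli sequences. Hence $(a-a')/\sqrt L$ has a nondegenerate Gaussian limit. □

**Lemma 3.5.** *If $\lambda_m\to\lambda$ weakly, all these laws have atomless marginals, and $\delta_m\to\delta\in(0,1)$, then $A(\lambda_m,\delta_m)\to A(\lambda,\delta)$.*

*Proof.* Generate the pivots of each tree by rejection from an i.i.d. sequence. By Skorokhod's representation, we may assume that $X$ and all terms of both sequences converge almost surely. The limit points have distinct coordinates. So, for any fixed number of steps, the same terms and sides are eventually selected, and the masses of the boxes and of their intersections converge. No limiting box has mass exactly $\delta$, so the stopping times eventually agree. We conclude by bounded convergence. □

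# 4 THE SHAPE OF SMALL CELLS

> **Outline.** Section 4.1 shows that small cells resemble convex polytopes, however thin they are. Section 4.2 defines their elongation and shows that an elongated cell is nearly a product. Section 4.3 derives a drift inequality.

## 4.1 WIDTHS AND VOLUMES

Fix a regular point. For each basis $B$ of $V$, the manifold $\mathcal M$ is locally a $C^1$ graph $x=h^B(x_B)$ over a closed cube. Since ranks are locally constant, $\partial h^B_j/\partial x_i$ vanishes identically unless $B-i+j$ is a basis. In particular, the variables of a flat $F$ are functions of any basis of $F$, and they describe a manifold $\mathcal M_F\subset\mathbb R^F$ of dimension $r(F)$.

A *chart* is an open cube $U$ around the point, small enough for all these descriptions to hold. In this chapter the chart is fixed and constants may depend on it.

A *cell* is a nonempty set $\mathcal M\cap Q\subset U$, where $Q$ is an open box. We denote it by $Q$ as well. Let $J_j$ be the smallest open interval containing the values of $x_j$ on the cell, and let $w_j$ be its length. The cell then equals $\mathcal M\cap\prod_jJ_j$. For a flat $F$, set
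$$m_F=\min_{B\text{ basis of }F}\ \prod_{i\in B}w_i,\qquad M_F=\operatorname{vol}_{r(F)}\Big(\mathcal M_F\cap\prod_{j\in F}J_j\Big).$$

A minimizing basis is called *narrow*. Minimality and the mean value theorem give the following exchange property.

**(E)** *If $B$ is a narrow basis of $F$ and $j\in F$, then $x_j$ depends only on those $x_i$, $i\in B$, for which $B-i+j$ is a basis of $F$. All of them satisfy $w_i\le w_j$, and one of them satisfies $w_j\le Cw_i$.*

The *normalized variables* of the cell are $t_j=(x_j-\inf J_j)/w_j$. For a narrow basis $B$ of $V$ we use the coordinates $u=t_B$ and write $t_j=g_j(u)$. The cell becomes $\{u\in(0,1)^d:0<g_j(u)<1\text{ for all }j\}$.

**Lemma 4.1.** *Every sequence of cells with diameters tending to zero has a subsequence along which $B$ is constant and:*

*(i) each $g_j$ converges in $C^1([0,1]^d)$ to a nonconstant affine function $\bar g_j$;*

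*(ii) the polytope $P=\{0\le\bar g_j\le1\text{ for all }j\}$ contains a point at which all $\bar g_j$ lie in $[\frac1{2p},1-\frac1{2p}]$;*

*(iii) the law of $u$ under $\mu(\cdot\mid Q)$ converges in total variation to the uniform law on $P$. Hence the law of $t$ converges weakly to a law with atomless marginals.*

*Proof.* We have $\partial_ig_j=(w_i/w_j)\,\partial_ih^B_j$. By (E), these derivatives are bounded and their oscillation on the cube tends to zero. This gives affine limits along a subsequence.

On the cell, $g_j$ has infimum 0 and supremum 1, so $\bar g_j$ attains both values on $P$. This completes (i). The average of these $2p$ points of $P$ satisfies (ii). Finally, the indicator of the cell converges to that of $P$ outside $\partial P$, and the density is asymptotically constant on the cell. □

A cell is *small* if its diameter is below a suitable constant. By (ii) and contradiction, every small cell contains a *central point*, at which all $t_j$ lie in $[\frac1{3p},1-\frac1{3p}]$.

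**Lemma 4.2.** *For small cells, $M_F\asymp m_F$ and $\mu(Q)\asymp m_V$. If a cell $Q'\subset Q$ has mass $\xi\mu(Q)$, then $w'_j\ge c\,\xi\,w_j$ for every $j$.*

*Proof.* Use a narrow basis $B$ of $F$ as coordinates. The bound $M_F\le Cm_F$ is immediate. By (E), moving each coordinate $i\in B$ of a central point by at most $cw_i$ keeps every $x_j$, $j\in F$, in $J_j$. Hence $M_F\ge cm_F$. Also $\mu(Q)\asymp M_V$.

Now take $F=V$, and use (E) to choose $i$ such that $B-i+j$ is a basis and $w_j\le Cw_i$. Then
$$\mu(Q')\le Cw'_j\prod_{l\in B-i}w_l\le C\,\frac{w'_j}{w_j}\,\mu(Q).\qquad\square$$

## 4.2 ELONGATION

For a flat $F$, let $q_F=r(F)(d-r(F))$ and
$$\bar D_F=\frac{r(F)}d\log m_V-\log m_F,\qquad D_F=\frac{r(F)}d\log\mu(Q)-\log M_F .$$
Both measure how thin the cell is along $F$, and $|D_F-\bar D_F|\le C$ for small cells. We have $\bar D_\emptyset=\bar D_V=0$.

**Definition 4.1.** *The* elongation *of a cell is $\kappa=\max_F\bar D_F/q_F$, over proper flats, with $\kappa=0$ if $d=1$. A proper flat is* dominant *if $\bar D_F\ge(q_F-\frac12)\kappa$.*

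Considering the flat spanned by the narrowest variable shows that $\kappa\ge0$. Apply $\bar D_F\le q_F\kappa$ to the flats spanned by one variable, and to those spanned by all but one element of a narrow basis. With (E), this gives
$$\Big|\log w_j-\frac1d\log\mu(Q)\Big|\le(d-1)\kappa+C\qquad(j\in V). \tag{4.1}$$

Let $Q'$ be one side of a cut of $Q$ along $j$, with mass $\xi\mu(Q)$. By Lemma 4.2 and $r(F)\le q_F$, every proper flat satisfies
$$\frac{D_F(Q')-D_F(Q)}{q_F}\le C+\log\frac1\xi. \tag{4.2}$$
For dominant flats we can be precise. Put
$$\zeta_F=\Big(1(j\in F)-\frac{r(F)}d\Big)\log\frac1\xi .$$

**Lemma 4.3.** *Consider cells with diameters tending to zero, $\kappa\to\infty$, and a common dominant flat $F$.*

*(i) In every limit given by Lemma 4.1, $t_F$ and $t_{V\setminus F}$ are independent.*

*(ii) For cuts with $\xi$ bounded away from zero, $D_F(Q')-D_F(Q)\le\zeta_F+o(1)$.*

*Proof.* Let $i$ belong to a narrow basis $B_F$ of $F$, and let $l\notin F$. Let $F^-$ and $F^+$ be the flats spanned by $B_F-i$ and $B_F+l$. Then $m_{F^-}\le m_F/w_i$, $m_{F^+}\le m_Fw_l$ and $q_{F^-}+q_{F^+}=2q_F-2$. Therefore
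$$\log\frac{w_l}{w_i}\ge2\bar D_F-\bar D_{F^-}-\bar D_{F^+}\ge(2q_F-1)\kappa-(2q_F-2)\kappa=\kappa .$$
By (E), all widths in $F$ are thus negligible compared with all widths outside $F$.

By (E) again, a narrow basis $B$ of $V$ must contain a basis of $F$. For $l\in F$, the function $g_l$ depends only on $u_{B\cap F}$. For $l\notin F$ and $i\in B\cap F$, we have $\partial_ig_l=O(w_i/w_l)\to0$. So $P=P_1\times P_2$ in the coordinates $(u_{B\cap F},u_{B\setminus F})$, which proves (i).

For (ii), pass to a subsequence along which $j$ and the side are constant and the normalized threshold converges. In the coordinates $u_{B\cap F}$, the set measured by $M_F(Q)$ converges to $P_1$. The child converges to $P_1'\times P_2$ with $|P'_1|/|P_1|=\lim\xi$ if $j\in F$, and to $P_1\times P_2'$ with $|P_2'|>0$ otherwise. The set measured by $M_F(Q')$ contains the projection of the child. By Fatou's lemma,
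$$M_F(Q')/M_F(Q)\ge\xi^{1(j\in F)}-o(1),$$
which is (ii). □

## 4.3 A DRIFT INEQUALITY

For $d\ge2$ and $0<\eta\le1$, define
$$\Phi(Q)=\sum_{F\text{ proper}}\exp(\eta D_F/q_F)\asymp e^{\eta\kappa}.$$

**Lemma 4.4.** *Fix $\gamma,C_0,\varepsilon>0$, and $\beta\ge0$ with $\eta+\beta\le\gamma/2$. Consider any random cut of a sufficiently small cell, with a random choice of side, such that $\mathbb E\,\xi^{-\gamma}\le C_0$. Then $\mathbb E\{\xi^{-\beta}\Phi(Q')\}\le C\,\Phi(Q)$. If moreover $\kappa$ exceeds a constant $\kappa_0$, then*
$$\mathbb E\{\xi^{-\beta}\Phi(Q')\}\le\Big(\max_{F\text{ dominant}}\mathbb E\{\xi^{-\beta}e^{\eta\zeta_F/q_F}\}+\varepsilon\Big)\Phi(Q).$$

*Proof.* The first claim follows from (4.2). A flat that is not dominant has $\bar D_F/q_F\le(1-d^{-2})\kappa$. By (4.2), such flats contribute at most $Ce^{-\eta\kappa/d^2}\Phi(Q)$.

For dominant flats, (4.2) shows that the event $\xi<\xi_0$ contributes at most $C\xi_0^{\gamma/2}\Phi(Q)$. Fix $\xi_0$ small enough and apply Lemma 4.3(ii) on the complementary event. □

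# 5 THEORETICAL STUDY

> **Outline.** Elongation remains bounded in the rigid case (Section 5.1) and diverges in the flexible case (Section 5.2). Section 5.3 concludes the proof of Theorem 2.1.

Consider the population tree for $\mu$. Countably many charts cover the regular points. By Lemma 3.1, there is an almost surely finite stopping time $k_0$ from which the cell lies in one chart and is as small as Lemma 4.4 requires. We argue conditionally on $\mathcal F_{k_0}$, and statements in probability follow by dominated convergence.

Write $\mu_k$, $\kappa_k$, $\Phi_k$ and $D_F(k)$ for the quantities attached to $Q_k$. Lemma 4.4 applies with $\gamma=1$. The criterion enters through the identity
$$\mathbb E\,\zeta_F=\frac12\Big(\pi(F)-\frac{r(F)}d\Big). \tag{5.1}$$

## 5.1 RIGID DESIGNS

**Proposition 5.1.** *If $(\mu,\pi)$ is rigid, the diameter of $\mathcal M\cap Q(\delta)$ is $O_P(\delta^{1/d})$.*

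*Proof.* For $d=1$ this is (4.1). Otherwise all the means in (5.1) are negative. Choose $\eta$, and then $\beta>0$, so small that $\mathbb E\{\xi^{-\beta}e^{\eta\zeta_F/q_F}\}<1$ for every proper flat. By Lemma 4.4,
$$\mathbb E\{\mu_{k+1}^{-\beta}\Phi_{k+1}\mid\mathcal F_k\}\le\mu_k^{-\beta}(\Phi_k+C).$$
Let $\tau=\tau(\delta)$. The Poisson description gives $\mathbb E\sum_{k_0\le k<\tau}\mu_k^{-\beta}\le C\delta^{-\beta}$. Summing up to $\tau$ and using Fatou's lemma, we obtain
$$\delta^{-\beta}\,\mathbb E\Phi_\tau\le\mathbb E\{\mu_\tau^{-\beta}\Phi_\tau\}\le\mu_{k_0}^{-\beta}\Phi_{k_0}+C\delta^{-\beta}.$$
Hence $\kappa_\tau=O_P(1)$, and (4.1) concludes. □

## 5.2 FLEXIBLE DESIGNS

Let $H^F_k$ be the random walk obtained by summing $\zeta_F$ over the first $k$ steps.

**Lemma 5.2.** *For every proper flat $F$, finite stopping time $\sigma\ge k_0$ and $v>0$, with conditional probability at least $1-e^{-v}$,*
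$$D_F(k)-D_F(\sigma)\ge H^F_k-H^F_\sigma-v\qquad\text{for all }k\ge\sigma .$$

*Proof.* We have
$$\exp\big(H^F_k-D_F(k)\big)=M_F(Q_k)\prod_{i<k,\ j_i\in F}\xi_i^{-1}.$$
A cut outside $F$ does not increase $M_F$. For a cut in $F$, the point $X$ enters each child with probability equal to its relative mass. Given the cut, the mean of $M_F(Q_{k+1})/\xi_k$ is therefore the sum of $M_F$ over the two children, which is at most $M_F(Q_k)$. So the displayed process is a positive supermartingale, and the maximal inequality applies. □

**Proposition 5.3.** *If $(\mu,\pi)$ is flexible, then $\kappa_{\tau(\delta)}\to\infty$ in probability as $\delta\to0$.*

*Proof.* It suffices to show that $\max_FD_F(\tau)\to\infty$ in probability. If $\pi(F)>r(F)/d$ for some proper flat, then $H^F$ has positive drift and Lemma 5.2 concludes.

Assume therefore that $\pi(F)\le r(F)/d$ for all proper flats. Call *tight* those that achieve equality. There is at least one.

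*Step 1: $\kappa_k/k\to0$ almost surely.* For small $\eta$, (5.1) gives $\mathbb Ee^{\eta\zeta_F/q_F}\le1+C\eta^2$. Apply Lemma 4.4 with $\beta=0$ and $\varepsilon=\eta^2$. From a finite stopping time on,
$$\mathbb E\{\Phi_{k+1}\mid\mathcal F_k\}\le(1+C\eta^2)\Phi_k+C_\eta,$$
where $C$ does not depend on $\eta$. For a suitable $C'_\eta$, the process $(1+C\eta^2)^{-k}(\Phi_k+C'_\eta)$ is a positive supermartingale, so it is almost surely bounded. Thus $\limsup\kappa_k/k\le C\eta$, and $\eta$ is arbitrary.

*Step 2: good times are frequent.* Fix $\eta$ such that $\mathbb Ee^{\eta\zeta_F/q_F}<1$ for every proper flat that is not tight. Call $k$ *good* if $D_F(k)\ge-R$ for some tight $F$, where $R$ is a large constant.

By (4.1), we always have $D_F\ge-C(1+\kappa)$, and dominant flats have $D_F\ge-C$. So at a time that is not good, $\kappa_k\ge\kappa_0$, $\Phi_k\ge1$, and no tight flat is dominant. Lemma 4.4 then gives $\mathbb E\{\Phi_{k+1}\mid\mathcal F_k\}\le(1-c)\Phi_k$. If $\sigma$ is the first good time from $k$ on, it follows that
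$$P(\sigma>k+v\mid\mathcal F_k)\le(1-c)^v\,\Phi_k .$$
By Step 1, $\sigma-k=o_P(k)$.

*Step 3: repeated attempts.* Let $\ell=2\log(1/\delta)$, so that $\tau/\ell\to1$ in probability. Fix integers $m,b\ge2$ and put $k_i=\lfloor(1-b^{-i})\ell\rfloor$ for $1\le i\le m+1$. For $i\le m$, let $\sigma_i$ be the first good time from $k_i$ on, with witnessing flat $F_i$. By Step 2, with probability tending to one, $\sigma_i\le(k_i+k_{i+1})/2$ for all $i\le m$.

For a tight flat, $H^F$ is a centered walk with positive variance. Suppose $\sigma_i\le(k_i+k_{i+1})/2$. By the central limit theorem, for large $\ell$ and given $\mathcal F_{\sigma_i}$, the event
$$H^{F_i}_{k_{i+1}}-H^{F_i}_{\sigma_i}\ge(\ell b^{-i})^{1/2}$$
has probability at least $c_0>0$, where $c_0$ does not depend on $i$ or $b$. This event is decided by time $k_{i+1}$. So it occurs for some $i$, outside probability $(1-c_0)^m+o(1)$.

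With probability tending to one, $0\le\tau-k_{i+1}\le2\ell b^{-i-1}$ for all $i\le m$. By Kolmogorov's inequality, outside probability $Cm/b+o(1)$,
$$|H^F_\tau-H^F_{k_{i+1}}|\le\tfrac12(\ell b^{-i})^{1/2}\qquad\text{for all }i\le m\text{ and all tight }F.$$
For a successful $i$, Lemma 5.2 now gives $D_{F_i}(\tau)\ge\frac12(\ell b^{-m})^{1/2}-R-O_P(1)$. Let $\ell$, then $b$, then $m$ tend to infinity. □

**Proposition 5.4.** *If $(\mu,\pi)$ is flexible, then $A(\mu,\delta)\to0$ as $\delta\to0$.*

*Proof.* Fix $R>1$, and let the two trees share all their steps down to $Q_+=Q(R\delta)$. This gives
$$A(\mu,\delta)\le\mathbb E\,A\big(\mu(\cdot\mid Q_+),\delta'\big),\qquad\delta'=\delta/\mu(Q_+).$$
The overshoot of the Poisson process is exponential, so $\delta'\in[R^{-1},R^{-1/2}]$ outside probability $1/R$.

The overlap is unchanged by normalizing the variables. Consider any sequence of cells in a chart with diameters tending to zero and elongations tending to infinity. By Lemmas 4.1, 4.3(i), 3.5 and 3.4, their overlaps have upper limit at most $\bar A(R^{-1/2})$, uniformly over this range of $\delta'$.

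By Lemma 3.1 and Proposition 5.3, the cells $Q_+$ have both properties in probability. Hence $\limsup A(\mu,\delta)\le\bar A(R^{-1/2})+1/R$. Let $R\to\infty$. □

## 5.3 PROOF OF THEOREM 2.1

The weights do not depend on the outputs. With $\sigma^2(x)$ the conditional variance of $Y$,
$$\mathbb E\{(\psi_N(X)-\varphi_B(X))^2\}=\mathbb E\Big\{\Big(\sum_i\omega_i\big(\varphi_B(X^i)-\varphi_B(X)\big)\Big)^2\Big\}+\mathbb E\sum_i\omega_i^2\sigma^2(X^i).$$
The first term is at most $\mathbb E\{(\varphi_B(X^I)-\varphi_B(X))^2\}$, which vanishes by Proposition 3.3(ii). The second lies between two constant multiples of $\rho_N$.

In the flexible case, $\rho_N\to0$ by Propositions 5.4 and 3.3(iii). This proves (a), which implies the consistency of the majority vote.

In the rigid case, Propositions 3.3(i) and 5.1 give $\|X^I-X\|=O_P(N^{-1/d})$. Since $X$ is almost surely regular, the number of inputs within distance $RN^{-1/d}$ of $X$ is $O_P(1)$ for each $R$. This proves the statement on nearest neighbors. By the Cauchy–Schwarz inequality, $\rho_N\ge(1-\varepsilon)^2/k$ for large $N$, and (b) follows.

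Finally, let $Y$ be binary in the rigid case, so that $c\le\varphi_B\le1-c$. Choose $\varepsilon$ such that $P(|\varphi_B(X)-\frac12|\ge\varepsilon)\ge4\varepsilon$. With probability at least $1-2\varepsilon$, the $k$ nearest neighbors carry more than half of the weight. Given the inputs, they all have the class opposite to the Bayes class of $X$ with probability at least $c^k$. The excess misclassification error is therefore at least $4\varepsilon^2c^k$. □

# 6 RANDOM FOREST VARIANTS

> **Outline.** We show that inconsistency under redundancy is not specific to cuts based on ranks, nor to trees that ignore the outputs.

At each node, Extremely Randomized Trees [Geurts et al., 2006] draw $K$ distinct variables uniformly. For each, they draw a threshold uniformly over its range on the node samples. They keep the candidate that most decreases impurity. We let them grow until each leaf holds one sample, which gives the same predictions as stopping at pure nodes.

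**Theorem 6.1.** *Let $\mu$ be regular with $d\ge2$ and $r(S)=\min(|S|,d)$. Assume that $\mathcal M$ is compact and that any $p-K+1$ variables determine a point of $\mathcal M$. Let $Y\in\{0,1\}$, with $c\le\varphi_B\le1-c$ and $P(\varphi_B(X)\ne\frac12)>0$. If*
$$p\ge14\,d^2K\,3^{K+d+1},$$
*then the majority vote of infinitely many fully developed Extremely Randomized Trees is not Bayes consistent.*

The assumptions hold, for example, for $p$ linear forms in general position of a uniform point of $[0,1]^d$.

*Proof.* Fix a regular point $x$ and a chart around it. We prove the following claim.

*For each $\varepsilon>0$ there is $R$ such that, for large $N$, the inputs have this property with probability at least $1-\varepsilon$: whatever the outputs, the leaf sample of $x$ is within distance $RN^{-1/d}$ of $x$ with probability at least $1-\varepsilon$ over the tree.*

The ball of that radius contains $O_P(1)$ samples, so they all carry the wrong class with probability bounded below. The theorem then follows from Fatou's lemma over $x$.

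*Step 1: both ends of a cell have mass.* For small cells and all $s\in(0,1)$,
$$\mu(t_j<s\mid Q)\ge s^d/3,\qquad\mu(t_j>1-s\mid Q)\ge s^d/3. \tag{6.1}$$
It suffices to check this along a sequence as in Lemma 4.1. Let $P_0$ be a compact subset of the interior of $P$ with half its volume. For $u_0$ in the cell, $u\in P_0$ and $0<\theta\le1$, convergence in $C^1$ gives, uniformly,
$$g_l(u_0+\theta(u-u_0))=(1-\theta)g_l(u_0)+\theta\big(\bar g_l(u)+o(1)\big).$$
So the set $u_0+\theta(P_0-u_0)$ eventually lies in the cell, and $g_j\le g_j(u_0)+\theta$ on it. Its relative mass is at least $\theta^d/3$. Let $g_j(u_0)\to0$ and then $\theta\uparrow s$. The other end is symmetric.

*Step 2: reaching a small cell.* By compactness, the inputs are $o(1)$-dense in $\mathcal M$ with probability tending to one. If the current box contains a fixed ball around $x$, all sample ranges are bounded below, so each threshold is unlikely to fall very close to $x$. By induction, after any fixed number $T$ of steps the box contains a ball around $x$ whose radius is bounded below with high probability, uniformly in the outputs.

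At each step, with probability at least $3^{-K}/\binom pK$, the $K$ variables with the largest sample ranges are drawn and all thresholds fall in the middle third of their range. One of these ranges then shrinks by a factor of $2/3$ or less. So for large $T$, with high probability, at least $p-K+1$ sample ranges are as small as we wish. By injectivity and compactness, the node samples are then close to $x$.

Intersect the box with a small fixed cube around $x$ that contains these samples. This does not affect later cuts. With probability as close to one as we wish, we obtain a small cell $Q_T$ whose mass is bounded below, and whose elongation is therefore bounded above.

*Step 3: drift.* Call a cell *filled* if, for each $j$, it has a sample with $t_j<1/3$ and a sample with $t_j>2/3$. In a filled cell, each normalized threshold has density at most 3, and falls in $(1/3,2/3)$ with probability at least $1/3$. Let $\xi$ be the relative mass of the child containing $x$, and let $h=3^{-K-d-1}$. Whichever candidate is kept, (6.1) gives
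$$\mathbb E\,\xi^{-1/(2d)}\le CK,\qquad\mathbb E\log\frac1\xi\ge h,\qquad\mathbb E\Big\{1(j\in F)\log\frac1\xi\Big\}\le7d\,\frac{K|F|}p .$$
The last bound uses $\log3+3d(1+\log2)\le7d$.

Proper flats have $|F|=r(F)$, so the condition on $p$ yields $\mathbb E\zeta_F\le-h/(2d)$. By Lemma 4.4, for small $\eta$ and $\beta>0$, every filled cell satisfies
$$\mathbb E\{\xi^{-\beta}\Phi(Q')\}\le(1-c)\Phi(Q)+C. \tag{6.2}$$

Fix a large $n$. Let $\tau^*$ be the first $k\ge T$ at which $Q_k$ is not filled or $N\mu_k\le n$. For $n/N\le\delta\le1$, let $\sigma$ be the first $k\ge T$ with $k=\tau^*$ or $\mu_k\le\delta$. Before $\tau^*$, each step removes a fixed fraction of the mass with probability at least $3^{-K}$. Hence $\mathbb E\sum_{T\le k<\sigma}\mu_k^{-\beta}\le C\delta^{-\beta}$, and summing (6.2) gives
$$\mathbb E\sum_{T\le k\le\sigma}\mu_k^{-\beta}\Phi_k\le C\delta^{-\beta}. \tag{6.3}$$
Apply Markov's inequality to the steps with $\delta<\mu_k\le2\delta$, and sum over $\delta=2^in/N$. Outside probability $Cn^{-\eta/(2d^2)}$, every $k\in[T,\tau^*]$ with $N_k=N\mu_k>n$ satisfies
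$$\kappa_k\le\frac{\log N_k}{2d^2}. \tag{6.4}$$

*Step 4: the cells are filled.* Under (6.4), inequality (4.1) places all widths between $c(N_k^{1/2}/N)^{1/d}$ and $C(N_k^{3/2}/N)^{1/d}$. By (6.1) and Lemma 4.2, each outer third of the cell is a cell with comparable widths. Around its central point, it therefore contains a ball of $\mathcal M$ of radius $c(N_k^{1/2}/N)^{1/d}$.

Consider the event that, for every $m\in[n,N]$, each ball of radius $c(m^{1/2}/N)^{1/d}$ centered in $\mathcal M\cap U$ within distance $C(m^{3/2}/N)^{1/d}$ of $x$ contains an input. For each dyadic range of $m$, it is enough to check $Cm$ balls of mass at least $c\sqrt m/N$. So the event fails with probability at most $\sum_{m=2^in}Cm\,e^{-c\sqrt m}$, which is small for large $n$. The event does not involve the outputs.

On this event and under (6.4), all cells up to $\tau^*$ with $N_k>n$ are filled. Hence $\mu_{\tau^*}\le n/N$. By (6.3) with $\delta=n/N$, the elongation at $\tau^*$ is bounded with high probability. The claim follows from (4.1). □

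# 7 ILLUSTRATION

Let $Z_1,Z_2,Z_3$ be independent and uniform on $[0,1]$, and select variables uniformly. Table 7.1 applies Theorem 2.1. If $Y$ is independent of $Z_3$ given $(Z_1,Z_2)$, all rows carry the same information about $Y$.

| Input variables | Decisive comparison | Consistent |
|---|---|---|
| $Z_1,\ Z_2$ | one variable: $1/2\ge1/2$ | yes |
| $Z_1,\ Z_2,\ Z_1+Z_2$ | every variable: $1/3<1/2$ | no |
| $Z_1,\ Z_2,\ Z_1Z_2$ | every variable: $1/3<1/2$ | no |
| $Z_1,\ Z_1,\ Z_2,\ Z_1Z_2$ | the two copies: $2/4\ge1/2$ | yes |
| $Z_1,\ Z_2,\ Z_1Z_2,\ Z_3$ | the first three: $3/4\ge2/3$ | yes |

Table 7.1: Consistency of fully developed rank-randomized forests.

These examples reflect general facts.

**Corollary 7.1.** *Under the assumptions of Theorem 2.1:*

*(a) If $r(S)=\min(|S|,d)$ and $\pi$ is uniform, the forest is consistent if and only if $p=d\ge2$.*

*(b) Appending one independent uniform variable makes the forest consistent, for any positive selection probabilities.*

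*(c) If some $\pi_j\ge1/2$, the forest is consistent for every regular law with $d\ge2$.*

*Proof.* For (a), condition (2.1) reads $|S|/p<|S|/d$, and it is vacuous when $d=1$. For (b), the new variable and the set of old ones have probabilities summing to one and ranks summing to the new dimension, so one of them violates (2.1). For (c), take $S=\{j\}$. □

# 8 CONCLUSIONS

We have characterized when a forest of fully developed rank-randomized trees averages out noise. It does so exactly when some group of variables is cut at least as often as its share of the dimension. Full-dimensional data, on which earlier positive results rest, satisfy this condition with equality. Under uniform selection, a single redundant variable in general position breaks it. Favoring one variable restores consistency on every regular law of dimension at least two, without knowledge of the manifold.

Several limitations remain. The exact criterion is proved for cuts based on ranks, for which the law of $\xi$ does not depend on the shape of the cell. For Extremely Randomized Trees we obtain only a sufficient condition for inconsistency, with a crude bound on $p$ that does not cover $K=\sqrt p$ for large $p$. We prove nothing about optimized thresholds or bootstrap sampling. Finally, our results are asymptotic. They give neither the rate at which $\rho_N$ vanishes in the flexible case nor its size in the rigid case.
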